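\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[numbers, sort&compress]{natbib}
\usepackage{hyperref}

\title{\textbf{Recursive Anticipation with Imperfect Models:\\ The Loops of an Environment Determine Its Hierarchy}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\state}{\mathcal{S}}
\newcommand{\eps}{\epsilon}
\newcommand{\der}[1]{\rightsquigarrow_{#1}}
\newcommand{\Reach}{\mathrm{Reach}}

\begin{document}

\maketitle

\begin{abstract}
A hierarchical agent needs a number of levels and a timescale for each, and both are usually tuned by hand. Reinforcement Learning with Anticipation (RLA) proposes to avoid this choice by applying one subgoal model recursively and keeping only the last subgoal. We determine when this works, and what must replace it when it does not, for models whose error is a small fraction $\eps$ of the distance to the target. In every reversible environment, the least number of levels that guarantees reaching the goal is $\Theta_\eps(N+1)$, where $N$ counts the dyadic scales at which the optimal value function is far from a tree metric. These scales also give the timescales, and they can be estimated from an inexact critic. In particular, RLA works at all horizons if and only if the environment is Gromov hyperbolic. The main step shows that a single such scale, if it is far from every timescale, lets an accurate model send the agent back and forth forever, even when RLA's detour loss is zero. On the open grid, a stack of $m$ subgoals supports a horizon of $\Theta(1/\eps)^m$ times that of the low-level policy, however adaptively the stack is managed.
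\end{abstract}

\section{Introduction}

Long tasks demand precise predictions. When the goal is a thousand steps away, a good move and a bad one differ by about a thousandth of the value, which is easily lost in the error of a learned model. Hierarchical reinforcement learning (HRL) responds by placing subgoals between the agent and its goal \cite{sutton1999, dietterich2000, nachum2018, levy2019}. This raises a design question. How many levels of subgoals does a given environment need, and at which timescales?

Reinforcement Learning with Anticipation (RLA), proposed by Yu \cite{yu2025}, offers a way around the question. An anticipation model $\phi(s,g)$ is trained to return a waypoint on a shortest path from $s$ to $g$. The agent computes $\phi(s,g)$, then $\phi(s,\phi(s,g))$, and so on, until it has a nearby subgoal. It moves there and starts again from $g$. The recursion takes the place of a designed hierarchy. However, the error bounds in \cite{yu2025} concern one call to $\phi$ per decision, with an additive error that is the same for near and distant goals. They leave open whether the recursion works when errors grow with distance, which is the case that makes a hierarchy attractive.

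Two examples suggest that the answer depends on the environment. On a tree, a roughly correct distant waypoint lies in exactly the correct direction, so coarse errors disappear as the recursion descends. On a long ring, an agent nearly opposite its goal has two almost equally good routes. An accurate model may recommend one route at some state and the other a few steps later, and the agent then oscillates. It escapes if it commits to one additional subgoal at the scale of the ring.

We prove that this contrast governs every reversible environment. Call $r$ a \emph{loop scale} if the value function, on some region of radius $r$, differs from a tree metric by a constant fraction of $r$. A hierarchy must have a level near each loop scale (Theorem~\ref{thm:trap}), and a bounded number of levels near each one suffices (Theorems~\ref{thm:safe} and~\ref{thm:depth}). This fixes the necessary depth of each individual environment, up to a factor that depends only on the model's accuracy. No assumption is made on dimension, degree or symmetry. It follows that RLA succeeds at all horizons exactly in the Gromov hyperbolic environments.

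The hard direction is necessity. A general environment need not contain a visible choice between two opposite routes. We show that small admissible errors, accumulated over many steps of the recursion, always create one.

Sections~2 and~3 define the setting and the agent. Section~4 contains the theorems and their proofs, and Sections~5 and~6 discuss earlier work and open questions.

\section{Preliminaries and Problem Setting}

\subsection{Reversible goal-conditioned environments}

We use the deterministic shortest-path setting of \cite{yu2025} and require that moves can be undone, as in mazes and permutation puzzles.

\begin{assumption}[Reversible Environment]
\label{ass:env}
The states $\state$ are the vertices of a connected undirected graph, finite or countable. An action crosses one edge at unit cost, and every state is a possible goal.
\end{assumption}

This assumption holds throughout. The optimal value function is $V^*(s,g)=-d(s,g)$, where $d$ is the graph distance. A \emph{geodesic} is a shortest path.

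\subsection{Detours and value geometry}

The \emph{detour} of a subgoal $z$ on the way from $s$ to $g$ is
\[
D_s(z,g)=d(s,z)+d(z,g)-d(s,g)\ \ge 0 .
\]
It changes by at most $2$ when $s$ or $z$ moves one step. The definition and the triangle inequality give
\begin{align}
D_s(z,g)&\le D_s(z,w)+D_s(w,g), &&\text{with equality if $w$ is on a geodesic from $z$ to $g$,}\label{eq:sub}\\
D_p(p'',g)&=D_p(p',g)+D_{p'}(p'',g) &&\text{if $p'$ is on a geodesic from $p$ to $p''$,}\label{eq:add}\\
2d(p,p')&=D_p(p',g)+D_{p'}(p,g). \label{eq:opp}
\end{align}
The \emph{Gromov product} is $(x|y)_s=\frac12\big(d(s,x)+d(s,y)-d(x,y)\big)$. On a tree it is the length shared by the routes from $s$ to $x$ and from $s$ to $y$. In general,
\begin{equation}
\label{eq:prod}
\tfrac12 D_s(z,g)=(s|g)_z=d(s,z)-(z|g)_s .
\end{equation}

\subsection{Loop scales}

The deviation from a tree at radius $R$ is measured by Gromov's four-point condition \cite{gromov1987}:
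\begin{equation}
\label{eq:delta}
\delta(R)=\max\Big\{\min\{(x|y)_s,(y|z)_s\}-(x|z)_s\ :\ s,x,y,z\in\state,\ \ d(s,x),d(s,y),d(s,z)\le R\Big\}.
\end{equation}
The maximum exists because the values are bounded multiples of $\frac12$. The function $\delta$ is nonnegative and nondecreasing. The environment is \emph{hyperbolic} if $\delta(\infty)=\sup_R\delta(R)$ is finite. We call $r\in\{1,2,4,\dots\}$ a \textbf{loop scale} if
\[
\delta(r)\ge r/200 .
\]

A tree has no loop scale. A ring of length $n$ has $\delta(n/4)=0$ and $\delta(\infty)\le n/2$, so it has $O(1)$ loop scales. On the grid $\mathbb Z^2$, the states $(0,0),(k,0),(k,k),(0,k)$ give $\delta(2k)\ge k$, so every power of two $r\ge2$ is a loop scale.

\section{Framework of Recursive Anticipation}

\subsection{Anticipation model}

Fix $0<\eps\le 1/100$. For $d(s,g)\ge2$, a subgoal $z$ is \emph{admissible} for $(s,g)$ if
\begin{equation}
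\label{eq:adm}
D_s(z,g)\le \eps\, d(s,g)\qquad\text{and}\qquad \tfrac13 d(s,g)\le d(s,z)\le \tfrac23 d(s,g).
\end{equation}
Any state in the middle third of a geodesic is admissible, so such subgoals always exist.

These conditions are scale-free versions of the objectives in \cite{yu2025}. The second plays the role of RLA's two margins. The first corresponds to its \emph{detour loss}
\[
\max\big\{0,\ \hat d(s,z)+\hat d(z,g)-\hat d(s,g)\big\},
\]
where $-\hat d$ is the learned value function. If $\hat d$ has relative error $\eps_V$ and this loss is at most $\eps_\psi d(s,g)$, then the first condition holds with $\eps=(2\eps_V+\eps_\psi)/(1-\eps_V)$.

\subsection{Inference procedure: levels and timescales}

Let $L\le\infty$ be the task horizon. A \emph{schedule} with $m\ge1$ levels is a list of integer timescales $2\le K_1<\dots<K_m<L$. We put $K_{m+1}=L$. Level $i$ refines its target until it obtains a subgoal within $K_i$ steps, and it keeps that subgoal until the levels below have reached it.

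\begin{algorithm}[H]
\caption{$\Reach_i(z)$, with $s$ denoting the current state. A task is run by calling $\Reach_m(g)$.}
\label{alg:reach}
\begin{algorithmic}[1]
\If{$i=0$} run the low-level policy until $s=z$, and return.
\EndIf
\While{$s\ne z$}
    \State $w\leftarrow z$
    \While{$\hat d(s,w)>K_i$} $w\leftarrow\phi(s,w)$ \Comment{Recursive anticipation}
    \EndWhile
    \State $\Reach_{i-1}(w)$ \Comment{Commit to $w$}
\EndWhile
\end{algorithmic}
\end{algorithm}

The number of levels thus counts the subgoals that are \emph{kept}. The number of calls to $\phi$ is unrestricted. We refer to the case $m=1$ as RLA. Here the critic chooses the recursion depth, and each subgoal is pursued until it is reached, as in the deterministic error analysis of \cite{yu2025}.

\begin{assumption}[Accurate Agent]
\label{ass:agent}
The three components satisfy:
\begin{enumerate}
\item \textbf{Anticipation:} $\phi(s,g)$ is admissible whenever $d(s,g)\ge2$.
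\item \textbf{Critic:} $d\le\hat d\le 2d$.
\item \textbf{Low-level policy:} if $d(s,z)\le K_1$, it reaches $z$ from $s$ at cost at most $(1+\eps)d(s,z)$.
\end{enumerate}
\end{assumption}

The inner loop then terminates, because $\hat d(s,w)>2$ implies $d(s,w)\ge2$ and each call to $\phi$ reduces this distance. A schedule is \textbf{reliable} if every accurate agent that uses it reaches $g$ from $s_0$ whenever $d(s_0,g)\le L$.

\section{Theoretical Analysis}

We first give a sufficient condition for reliability, then a necessary one, and then show that they match. Finally we allow the timescales to be chosen adaptively.

\subsection{Schedules that reach every goal}

A level is safe if it spans a short range of scales. It is also safe if it spans an arbitrarily long range on which the environment resembles a tree.

\begin{theorem}[Sufficient Condition]
\label{thm:safe}
For $i=1,\dots,m$, let
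\[
\eta_i=\min\Big\{\frac{18\,\eps K_{i+1}}{K_i},\ \ 3\eps+\frac{12\,\delta(K_{i+1})}{K_i}\Big\}.
\]
If every $\eta_i\le\frac12$, then the schedule is reliable, and a task costs at most $(1+\eps)\,d(s_0,g)\prod_{i=1}^m(1-\eta_i)^{-1}$.
\end{theorem}

The proof needs a bound on the detour of an entire recursion.

\begin{lemma}[Detour of a Recursion]
\label{lem:rec}
If $\eta_i\le\frac12$ and $1\le d(s,z)\le K_{i+1}$, then the subgoal $w$ chosen by $\Reach_i(z)$ at $s$ satisfies $1\le d(s,w)\le K_i$ and $D_s(w,z)\le\eta_i\,d(s,w)$.
\end{lemma}

\begin{proof}
Let $z=z_0,z_1,\dots,z_J=w$ be the iterates, and let $\rho_j=d(s,z_j)$. The bounds on $d(s,w)$ are immediate, as is the case $J=0$. If $J\ge1$, then $z_{J-1}$ was rejected, so $\rho_{J-1}>K_i/2$ and every $\rho_j>K_i/6$.

By \eqref{eq:sub} and \eqref{eq:adm},
\[
D_s(w,z)\le\eps\sum_{j<J}\rho_j\le3\eps K_{i+1}\le \frac{18\,\eps K_{i+1}}{K_i}\,\rho_J .
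\]
It remains to treat the case $\eta_i=3\eps+12\delta/K_i$, where $\delta=\delta(K_{i+1})$. We show by induction that $(z_0|z_j)_s\ge(1-\eta_i/2)\rho_j$. This is clear for $j=0$. If it holds for $j$, then $(z_0|z_j)_s\ge\frac34\rho_j\ge\rho_{j+1}$. Admissibility and \eqref{eq:prod} give $(z_j|z_{j+1})_s\ge(1-\frac32\eps)\rho_{j+1}$. Hence, by \eqref{eq:delta} and $\rho_{j+1}>K_i/6$,
\[
(z_0|z_{j+1})_s\ge(1-\tfrac32\eps)\rho_{j+1}-\delta\ge(1-\eta_i/2)\rho_{j+1}.
\]
For $j=J$, the claim and \eqref{eq:prod} give $D_s(w,z)\le\eta_i\rho_J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:safe}]
We show by induction on $i$ that, if $d(s,z)\le K_{i+1}$, then $\Reach_i(z)$ ends at $z$ with cost at most $(1+\eps)d(s,z)\prod_{j\le i}(1-\eta_j)^{-1}$. The case $i=0$ is Assumption~\ref{ass:agent}(3). For $i\ge1$, each chosen subgoal $w$ is reached by the induction hypothesis, and Lemma~\ref{lem:rec} gives
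\[
d(w,z)\le d(s,z)-(1-\eta_i)\,d(s,w).
\]
The distance to $z$ therefore decreases strictly, the lemma continues to apply, and the loop ends. The distances $d(s,w)$ sum to at most $(1-\eta_i)^{-1}$ times the initial distance to $z$, which gives the cost bound.
\end{proof}

\subsection{Every loop scale needs a level}

\begin{theorem}[Necessary Condition]
\label{thm:trap}
There is a number $F=\exp\big(O(\eps^{-1}\log^2(1/\eps))\big)$, depending only on $\eps$, with the following property. Suppose that a loop scale $r$ and a level $i$ satisfy
\[
F K_i\le r\le K_{i+1}/4 .
\]
Then there are an accurate agent and a task within the horizon on which the agent travels back and forth between two states forever and never visits the goal. Its low-level policy is optimal and its critic is exact. If $K_i\ge10$, one may instead use a critic with $d\le\hat d\le(1+3\eps)d$ for which the detour loss of $\phi$ is zero on every input.
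\end{theorem}

Write $g\der{s}z$ if there is a sequence $g=z_0,\dots,z_J=z$, with $J\ge0$, in which each $z_{j+1}$ is admissible for $(s,z_j)$. This relation is transitive. We seek states $a,b$ with $g\der{a}b$ and $g\der{b}a$. The plan is to derive two targets from $g$ that pull slightly differently along a short path, and then to increase their disagreement until they pull in opposite directions. We begin with two general lemmas.

\begin{lemma}[Steering]
\label{lem:steer}
If $1\le d(s,z)\le\frac23d(s,g)$ and $D_s(z,g)\le\eps\,d(s,z)$, then $g\der{s}z$.
\end{lemma}

\begin{proof}
Use induction on $\ell=d(s,g)$. If $\ell\le3d(s,z)$, then $z$ is admissible. Otherwise $\ell\ge4$, and a geodesic from $z$ to $g$ contains a state $w$ with $d(s,w)=\lceil \ell/2\rceil\le2\ell/3$. By the equality in \eqref{eq:sub}, both $D_s(w,g)$ and $D_s(z,w)$ are at most $\eps\,d(s,z)$. Thus $w$ is admissible for $(s,g)$. Since $d(s,z)<\ell/3\le\frac23d(s,w)$, induction gives $w\der{s}z$.
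\end{proof}

For a geodesic $\gamma$ from $x$ to $z$ and a state $g$, define
\begin{equation}
\label{eq:mu}
\mu(\gamma,g)=\tfrac12\min_{p\in\gamma}\big(D_x(p,g)+D_z(p,g)\big)=d(g,\gamma)-(x|z)_g .
\end{equation}
The two expressions agree because $D_x(p,g)+D_z(p,g)=2d(p,g)-2(x|z)_g$ for $p\in\gamma$. In particular, the minimum is attained at any state of $\gamma$ nearest to $g$.

\begin{lemma}[Four Points and a Geodesic]
\label{lem:mu}
\leavevmode
\begin{enumerate}
\item[(a)] For every finite $R$ there are a geodesic $\gamma$ of length at most $2R$ and a state $g$ within $2R$ of both its ends such that $\mu(\gamma,g)\ge\delta(R)/2$.
\item[(b)] If $\gamma$ has length at most $R$ and all its states are within $R$ of $g$, then $\mu(\gamma,g)\le2\delta(R)+\frac12$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $s,x,y,z$ attain \eqref{eq:delta}, and let $\gamma$ be a geodesic from $x$ to $z$. Let $p,q\in\gamma$ be nearest to $s$ and $y$, respectively. Exchanging $x$ and $z$ if necessary, assume that $p$ lies between $x$ and $q$. By \eqref{eq:add}, $(x|y)_p=\frac12D_x(p,y)\le\frac12D_x(q,y)\le\mu(\gamma,y)$. Therefore
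\[
(x|y)_s\le d(s,p)+(x|y)_p\le(x|z)_s+\mu(\gamma,s)+\mu(\gamma,y).
\]
Hence $\delta(R)\le\mu(\gamma,s)+\mu(\gamma,y)$, and $g=s$ or $g=y$ works.

(b) As $p$ runs along $\gamma$ from $x$ to $z$, the difference $(x|g)_p-(z|g)_p$ rises in unit steps from a nonpositive value to a nonnegative one. Choose $p$ where its absolute value is at most $\frac12$. Since $(x|z)_p=0$, the smaller of the two products is at most $\delta(R)$. Their sum is thus at most $2\delta(R)+\frac12$, and it is at least $\mu(\gamma,g)$.
\end{proof}

Fix a goal $g$. A \textbf{fork} consists of a geodesic $I$ from $a$ to $b$, of length $t\ge1$, and two targets $u,v$ such that, for every $s\in I$,
\[
g\der{s}u,\qquad g\der{s}v,\qquad d(s,u)\ge 8t/\eps,\qquad d(s,v)\ge 8t/\eps .
\]
With $h(s)=d(s,v)-d(s,u)$, the \textbf{conflict} of the fork is $\Delta=(h(b)-h(a))/t$. Expanding the detours gives
\begin{equation}
\label{eq:conflict}
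D_a(b,u)+D_b(a,v)=(2-\Delta)\,t .
\end{equation}
Thus $\Delta\le2$, and $\Delta=2$ means that crossing $I$ forward is optimal for $u$ while crossing it backward is optimal for $v$. Reversing $I$ and exchanging the targets preserves $\Delta$. Any subpath of $I$ of positive length is a fork with the same targets.

Let $Q=\lceil10^7/\eps^2\rceil$. In the next two lemmas $t$ is a multiple of $Q$, and the \emph{pieces} of $I$ are its $Q$ consecutive subpaths of length $t/Q$. With the targets $u,v$, their conflicts average to $\Delta$.

\begin{lemma}[Moving a Target]
\label{lem:move}
For any such fork and any $\theta$ with $8/(\eps Q)\le\theta\le1$, at least one of the following holds:
\begin{enumerate}
\item[(i)] some piece, with suitable targets, is a fork of conflict at least $\Delta+\eps\theta/4$;
\item[(ii)] some $\tau\in I$ satisfies $D_s(\tau,u)\le3\theta t$ for all $s\in I$.
\end{enumerate}
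\end{lemma}

\begin{proof}
Let $b=w_0,w_1,\dots$ be a geodesic from $b$ to $u$. For $0\le k\le k_0=\lceil3t/\eps\rceil$, put $E_k(s)=D_s(w_k,u)$. Then $E_k(b)=0$, so $E_k\le2t$ on $I$. Call $k$ \emph{usable} if
\[
d(s,w_k)\ge\theta t\quad\text{and}\quad E_k(s)\le\eps\,d(s,w_k)\qquad\text{for all } s\in I.
\]
We have $d(s,w_k)\le5t/\eps\le\frac23d(s,u)$ on $I$. By Lemma~\ref{lem:steer}, a usable $k$ therefore satisfies $g\der{s}u\der{s}w_k$ for every $s\in I$. The index $k_0$ is usable because $d(s,w_{k_0})\ge2t/\eps$ on $I$, and the index $0$ is not. Let $k\ge1$ be the least usable index.

Suppose first that $E_k\ge\eps\theta t/2$ somewhere on $I$. Since $2t/Q\le\eps\theta t/4$, some endpoint $p$ of a piece has $E_k(p)\ge\eps\theta t/4$. Keep the targets $u,v$ on the pieces before $p$, and use $w_k,v$ on the pieces after $p$. Every piece is a fork, because $\theta t\ge8(t/Q)/\eps$. Their average conflict is
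\[
\Delta+\frac{\big(d(p,w_k)-d(b,w_k)\big)-\big(d(p,u)-d(b,u)\big)}{t}
=\Delta+\frac{E_k(p)-E_k(b)}{t}\ge\Delta+\frac{\eps\theta}4 .
\]
This proves (i).

Otherwise $E_{k-1}\le\eps\theta t/2+2\le\eps\theta t$ on $I$, where we used $\eps\theta t\ge8$. As $k-1$ is not usable, some $\tau\in I$ must have $d(\tau,w_{k-1})<\theta t$. Then $D_s(\tau,u)\le E_{k-1}(s)+2\theta t\le3\theta t$ for all $s\in I$, which is (ii).
\end{proof}

Once the conflict is positive, the second alternative increases it too.

\begin{lemma}[Amplifying the Conflict]
\label{lem:amp}
If $\eps/19200\le\Delta\le2-\eps/2$, then some piece, with suitable targets, is a fork of conflict at least $\Delta+\eps\Delta(2-\Delta)/256$.
\end{lemma}

\begin{proof}
Put $\xi=2-\Delta$ and $\theta=\Delta\xi/64$. One of $\Delta,\xi$ is at least $1$, so $\theta\ge\eps/1228800\ge8/(\eps Q)$. Also $\theta\le\xi/32\le 1$. By \eqref{eq:conflict} and symmetry, we may assume that $D_a(b,u)\ge\xi t/2$. Apply Lemma~\ref{lem:move}. Alternative (i) is the claim, so suppose that (ii) holds.

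The state $\tau$ is far from $b$. Indeed, by \eqref{eq:add},
\[
\xi t/2\le D_a(\tau,u)+D_\tau(b,u)\le3\theta t+2d(\tau,b),
\]
so $d(\tau,b)\ge\xi t/8$. Yet $h$ gains little between $\tau$ and $b$:
\[
h(b)-h(\tau)\le d(\tau,b)+d(\tau,u)-d(b,u)=D_b(\tau,u)\le3\theta t .
\]
Let $p$ be the last endpoint of a piece at or before $\tau$. Since $h$ changes by at most $2$ per step and $2/Q\le\theta$,
\[
h(p)-h(a)\ge(\Delta-4\theta)t=\Delta(1-\xi/16)\,t>0,\qquad d(a,p)\le(1-\xi/8)\,t .
\]
Some piece between $a$ and $p$ therefore has conflict at least
\[
\Delta\,\frac{1-\xi/16}{1-\xi/8}\ge\Delta+\frac{\Delta\xi}{16},
\]
which exceeds the claimed bound.
\end{proof}

Each use of Lemma~\ref{lem:amp} multiplies $\Delta$ by at least $1+\eps/256$ while $\Delta\le1$. Afterwards it multiplies $2-\Delta$ by at most $1-\eps/256$. So there is an integer $n=O(\eps^{-1}\log(1/\eps))$ such that at most $n$ uses raise any conflict of at least $\eps/19200$ to at least $2-\eps/2$. We set
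\[
F=6400\,Q^{n+1}/\eps .
\]
A loop scale supplies the initial conflict.

\begin{lemma}[A Path on Which Both Directions Can Be Anticipated]
\label{lem:both}
Let $K\ge1$ be an integer and $r\ge FK$ a loop scale. There are a goal $g$ and a geodesic $I$ of length $2K$ such that $2K<d(s,g)\le3r$ for all $s\in I$, and $g\der{s}s'$ for all $s,s'\in I$ with $d(s,s')=K$.
\end{lemma}

\begin{proof}
Take $\gamma$ and $g$ from Lemma~\ref{lem:mu}(a) with $R=r$, and let $x,z$ be the ends of $\gamma$. Every state of $\gamma$ is within $3r$ of $g$. With $t=2KQ^{n+1}$,
\[
d(g,\gamma)\ge\mu(\gamma,g)\ge r/400\ge8t/\eps>2K .
\]
Hence every subpath of $\gamma$ of length $t$ is a fork of conflict $0$ with $u=v=g$. Apply Lemma~\ref{lem:move} to these forks with $\theta=1/4800$. We claim that (i) holds for at least one of them.

Suppose instead that (ii) holds for all of them. Starting at $x$, cut $\gamma$ into blocks of length $t/2$ and a shorter remainder. Say that a block from $p$ to $p'$ \emph{descends} if $D_p(p',g)\le3\theta t$, and \emph{ascends} if $D_{p'}(p,g)\le3\theta t$. By \eqref{eq:opp}, no block does both. Apply (ii) to two consecutive blocks. By \eqref{eq:add}, the first descends if $\tau$ lies in the second, and the second ascends if $\tau$ lies in the first. Consequently every block after the first non-descending block ascends.

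Let $p$ be the start of the first non-descending block, or of the remainder if all blocks descend. There are at most $4r/t$ blocks. We sum detours along $\gamma$ by \eqref{eq:add}, allowing $t$ each for the exceptional block and the remainder. This gives
\[
2\mu(\gamma,g)\le D_x(p,g)+D_z(p,g)\le12\theta r+2t\le \frac r{400}+\frac r{1600},
\]
contradicting $\mu(\gamma,g)\ge r/400$.

We thus have a fork in $\gamma$ of length $2KQ^n$ and conflict at least $\eps/19200$. Pass to a piece $n$ times. Use Lemma~\ref{lem:amp} while the conflict is below $2-\eps/2$, and afterwards keep the targets and take a piece of at least average conflict. The result is a fork $(I,u,v)$ of length $2K$ and conflict at least $2-\eps/2$.

Let $s$ precede $s'$ on $I$, with $d(s,s')=K$. By \eqref{eq:conflict} and \eqref{eq:add}, $D_s(s',u)\le\eps K$ and $D_{s'}(s,v)\le\eps K$. Lemma~\ref{lem:steer} gives $g\der{s}u\der{s}s'$ and $g\der{s'}v\der{s'}s$.
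\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trap}]
Apply Lemma~\ref{lem:both} with $K=K_i$, and now let $a,b$ denote two states of $I$ at distance $K$. There are admissible sequences $g=u_0,\dots,u_J=b$ at $a$ and $g=v_0,\dots,v_{J'}=a$ at $b$. Set
\[
\phi(a,u_j)=u_{j+1}\quad(j<J),\qquad\phi(b,v_j)=v_{j+1}\quad(j<J').
\]
Call this set of inputs $P$. They are distinct, since distances decrease strictly along each sequence, and every pair in $P$ is at distance at least $3K/2$. On all other inputs, let $\phi$ return a state in the middle third of a geodesic.

Start at $a$ with goal $g$, an exact critic and an optimal low-level policy. Since $d(a,g)\le3r\le K_{i+1}$, the task is within the horizon and the levels above $i$ pass $g$ down unchanged. Level $i$ follows the first sequence and chooses $b$. The lower levels only meet pairs at distance at most $K$, on which $\phi$ has zero detour, so they move to $b$ along a geodesic. Level $i$ then chooses $a$, and the cycle repeats. The agent stays within $K$ of $a$ and never visits $g$.

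For the last assertion, let $\hat d=(1+3\eps)d$ on $P$ and $\hat d=d$ elsewhere. The same cycle occurs, since $\hat d(a,g)\le4r$. We check the loss on the two kinds of input.

First consider $(a,u_j)\in P$; the inputs at $b$ are symmetric. We claim that $(u_{j+1},u_j)\notin P$. Otherwise $u_{j+1}=b$ and $u_j=v_k$ for some $k<J'$. Admissibility gives $d(a,u_j)\le3K$ and $D_a(b,u_j)\le3\eps K$. Hence $d(b,u_j)\le(2+3\eps)K<9K/4$, which forces $k=J'-1$. But then also $D_b(a,u_j)\le3\eps K$, contradicting \eqref{eq:opp}. By the claim,
\[
\hat d(a,u_{j+1})+\hat d(u_{j+1},u_j)-\hat d(a,u_j)\le D_a(u_{j+1},u_j)-3\eps\big(d(a,u_j)-d(a,u_{j+1})\big)\le0 .
\]

For $(s,w)\notin P$, the loss is zero if we choose $z=\phi(s,w)$ so that $(s,z),(z,w)\notin P$. This is automatic when $d(s,w)<15\le3K/2$. Otherwise the middle third of a geodesic has at least five states. At most two of them lie in $\{a,b\}$. At most two have $(s,z)\in P$, because three terms of an admissible sequence span a distance ratio of at least $9/4$. A valid choice remains.
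\end{proof}

For RLA, replanning more often does not remove the failure. Write $I=(p_0,\dots,p_{2K})$, and suppose that the agent replans every $k\le K$ steps. Lemma~\ref{lem:both} allows the subgoal $p_{2K}$ at $p_K$ and the subgoal $p_k$ at $p_{K+k}$. An optimal low-level policy that follows $I$ then cycles between $p_K$ and $p_{K+k}$.

\subsection{The number of levels}

Let the integer $K\ge2$ be the range of the available low-level policy, and let $L>K$. Denote by $m^*$ the least number of levels in a reliable schedule with $K_1\le K$, with $m^*=\infty$ if there is none.

\begin{theorem}[Depth of the Hierarchy]
\label{thm:depth}
In every reversible environment with $N$ loop scales in $[K,L]$,
\[
\max\Big\{1,\ \frac{N}{\log_2F+3}\Big\}\ \le\ m^*\ \le\ 13\,(N+6).
\]
For finite $N$, there is also a reliable schedule with $m=O((N+1)\log(1/\eps))$ levels under which every task costs at most $e^{O(\eps m)}\,d(s_0,g)$.
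\end{theorem}

Theorem~\ref{thm:safe} requires $\delta(K_{i+1})$ to be small compared with $K_i$. The absence of loop scales only says that $\delta(r)$ is small compared with $r$. The next lemma closes this gap. It is a finite-radius form of a theorem of Gromov \cite{gromov1987, frigerio2009}, and its proof adapts the usual argument for the stability of quasi-geodesics \cite[III.H.1.7]{bridson1999}.

\begin{lemma}[Localization]
\label{lem:local}
If $R$ is finite and $\delta(R)>4$, then there is a loop scale $r$ with $\delta(R)/2\le r\le24R$.
\end{lemma}

\begin{proof}
Take $\gamma,g$ from Lemma~\ref{lem:mu}(a), and let $q\in\gamma$ be nearest to $g$. By \eqref{eq:mu}, one end $x$ of $\gamma$ has $D_x(q,g)\ge\delta(R)/2$. Let $\alpha$ be the part of $\gamma$ from $x$ to $q$. Let $\beta$ be a geodesic from $q$ to $g$, and $\sigma$ a geodesic from $x$ to $g$. The choice of $q$ implies
\begin{equation}
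\label{eq:corner}
d(b,q)=d(g,q)-d(g,b)\le d(a,b)\qquad\text{for all } a\in\alpha,\ b\in\beta .
\end{equation}
Put $M=\max_{p\in\sigma}d(p,\alpha\cup\beta)$. Since $\sigma$ has length at most $2R$, we have $M\le R$.

We first bound $M$ from below. The path $\sigma$ starts on $\alpha$ and ends on $\beta$. It therefore contains equal or adjacent states $p',p''$, with $p'$ within $M$ of some $a\in\alpha$ and $p''$ within $M$ of some $b\in\beta$. By \eqref{eq:corner}, $d(p'',q)\le3M+1$. Thus $D_x(q,g)\le6M+2$ and $\delta(R)\le12M+4$. In particular $M\ge1$ and $\delta(R)\le16M$.

Next let $p\in\sigma$ attain $M$. Move from $p$ along $\sigma$ in each direction for $2M$ steps, stopping early at an end, to obtain $p_1$ and $p_2$. Let $q_j\in\alpha\cup\beta$ be nearest to $p_j$. Join $p_1$ to $q_1$ by a geodesic, then $q_1$ to $q_2$ along $\alpha\cup\beta$, and then $q_2$ to $p_2$ by a geodesic. The middle part is one geodesic if $q_1,q_2$ both lie on $\alpha$ or both lie on $\beta$. Otherwise it consists of two geodesics meeting at $q$.

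These at most four sides stay at distance at least $M$ from $p$. For the middle part this follows from the choice of $p$. For the outer sides, either $d(p,p_j)=2M$ and $d(p_j,q_j)\le M$, or $p_j=q_j$ is an end of $\sigma$.

We also have $d(p,q_j)\le3M$. When the corner $q$ is used, \eqref{eq:corner} gives $d(p,q)\le9M$. So the ends $e,f$ of each side satisfy $d(p,e)+d(p,f)\le12M$. This bounds both the length of the side and the distance of its states from $p$. By \eqref{eq:mu} and Lemma~\ref{lem:mu}(b),
\[
(e|f)_p\ge M-2\delta(12M)-\tfrac12 .
\]
Combine the sides in pairs by \eqref{eq:delta}, and then combine the two results. This gives
\[
0=(p_1|p_2)_p\ge M-4\delta(12M)-\tfrac12,
\]
so $\delta(12M)\ge M/8$. The power of two $r\in[12M,24M)$ has $\delta(r)\ge r/192$ and lies in the stated range.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
Consider a reliable schedule with $K_1\le K$. Each loop scale $r\in[K,L]$ lies in some interval $[K_i,K_{i+1}]$. By Theorem~\ref{thm:trap}, it satisfies $r<FK_i$ or $r>K_{i+1}/4$. Each interval contains at most $\log_2F+3$ such powers of two, which proves the lower bound.

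For the upper bounds, assume that $N$ is finite. Let $\Sigma$ consist of $K$ and the loop scales in $[K,24L]$, so that $|\Sigma|\le N+6$. Fix $A\ge64$. Take as timescales all numbers $2^jK<L$, with $j\ge0$, that lie in $[r/48,\,2Ar]$ for some $r\in\Sigma$. Then $K_1=K$.

If $K_{i+1}\le2K_i$, then $\eta_i\le36\eps$. Otherwise $2K_i$ is less than $L$ but is not a timescale, so $K_i>AK\ge2A$. In this case we claim that $\delta(K_{i+1})\le2K_i/A$.

If not, then $\delta(R)>2K_i/A>4$ for some finite $R\le K_{i+1}$. Lemma~\ref{lem:local} gives a loop scale $r$ with $K<K_i/A<r\le24R$, so $r\in\Sigma$. Let $x$ be the least number $2^jK$ that is at least $\max\{2K_i,r/48\}$. Either $x=2K_i$ or $x<r/24$. In both cases $K_i<x<K_{i+1}$ and $r/48\le x\le2Ar$. Then $x$ is a timescale strictly between two consecutive ones, a contradiction.

Every level therefore has $\eta_i\le\max\{36\eps,\,3\eps+24/A\}\le\frac12$, and Theorem~\ref{thm:safe} applies. For $A=64$, each element of $\Sigma$ contributes at most $13$ timescales. For $A=1/\eps$, each contributes $O(\log(1/\eps))$, and every $\eta_i\le36\eps$.
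\end{proof}

\begin{corollary}[Characterization of RLA]
\label{cor:rla}
Let $L=\infty$. RLA is reliable for some timescale $K$ if and only if the environment is hyperbolic. More precisely, write $\delta=\delta(\infty)$. If $K\ge26\delta$, then RLA reaches every goal at cost at most
\[
\frac{1+\eps}{1-3\eps-12\delta/K}\;d(s_0,g).
\]
If $K<\delta/(2F)$, then RLA is not reliable.
\end{corollary}

\begin{proof}
The cost bound is Theorem~\ref{thm:safe} with $m=1$. If $\delta>2FK$, then Lemma~\ref{lem:local} gives a loop scale $r\ge FK$, and Theorem~\ref{thm:trap} applies.
\end{proof}

For environments whose cycles are generated by short ones, only two behaviors are possible. This class includes all Cayley graphs of finitely presented groups.

\begin{corollary}[Constant or Logarithmic Depth]
Suppose that, for some $\ell\ge1$, attaching a disc to every cycle of length at most $\ell$ makes the graph simply connected. For fixed $\eps$ and $K$, as $L\to\infty$, we have $m^*=O(1)$ if the environment is hyperbolic and $m^*=\Theta(\log L)$ otherwise.
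\end{corollary}

\begin{proof}
A hyperbolic environment has finitely many loop scales. For the other case we use Gromov's local-to-global theorem (\cite{gromov1987}; see \cite[Theorem A.1]{coulon2014}). It gives an absolute constant $\kappa>0$ such that a graph as in the statement is hyperbolic whenever $\delta(R)\le\kappa R$ for a single $R\ge\ell/\kappa$. A non-hyperbolic environment thus has $\delta(R)>\kappa R$ for all large $R$. By Lemma~\ref{lem:local}, it has a loop scale in each of the corresponding intervals $[\kappa R/2,24R]$. Hence $N=\Theta(\log L)$, and Theorem~\ref{thm:depth} applies.
\end{proof}

\subsection{Adaptive hierarchies}

So far each level has had a fixed timescale. On the open grid we can drop this restriction and also obtain the correct dependence on $\eps$.

A \emph{stack controller of depth $m$} keeps the goal at the bottom of a stack, with at most $m$ subgoals above it. At any time it may remove the top subgoal, or push the result of applying $\phi(s,\cdot)$ any number of times to the top entry. If the top entry is within distance $K$, it may take a step along a geodesic toward it. Its choices may be random and may depend on the whole history, the environment and $\phi$. Algorithm~\ref{alg:reach}, with $K_1\le K$ and an optimal low-level policy, is one such controller.

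\begin{theorem}[Horizon of $m$ Levels]
\label{thm:grid}
In every reversible environment, some schedule with $m$ levels and $K_1=K$ is reliable for $L=K\lfloor1/(36\eps)\rfloor^m$. On $\mathbb Z^2$, there is a translation-invariant model $\phi$ with admissible outputs under which no stack controller of depth $m$ reaches any goal whose column is at distance at least $(K+1)\lceil2/\eps\rceil^m$ from the starting column.
\end{theorem}

\begin{proof}
For the first claim, apply Theorem~\ref{thm:safe} with $K_i=K\lfloor1/(36\eps)\rfloor^{i-1}$.

For the second, we build a model that postpones horizontal motion. Describe targets by their offset $(x,y)$ from the current state. By reflection, it suffices to define $\phi$ for $x,y\ge0$. With $\ell=x+y\ge2$ and $y'=y+\lfloor\eps \ell/2\rfloor$, the output has offset
\[
\begin{cases}
(0,\ \lceil \ell/3\rceil) & \text{if } y'\ge \ell/3,\\
(\lfloor2\ell/3\rfloor-y',\ y') & \text{if } y'<\ell/3 .
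\end{cases}
\]
Its distance lies in $[\ell/3,2\ell/3]$. Its horizontal coordinate lies in $[0,x]$, and its vertical coordinate lies in $[0,y']$. Its detour is therefore at most $2(y'-y)\le\eps \ell$, so it is admissible.

A target in the current column is mapped into that column. In the second case of the definition, the vertical offset does not decrease, and the new horizontal offset is at least $y'$. Hence every iterate of $(x,y)$ either lies in the current column or has horizontal offset at least $\lfloor\eps x/2\rfloor$.

Put $B=\lceil2/\eps\rceil$. We claim that the agent always lies in its starting column, and that the stack entry at height $j$ lies either in that column or at horizontal distance at least $(K+1)B^{m-j}$ from it. Here the goal has height $0$. The claim holds initially. Removals preserve it, and so do pushes, by the previous paragraph. A step requires the top entry to be within distance $K$. That entry then lies in the column, and so does the unique geodesic to it. The agent thus never leaves its column.
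\end{proof}

\subsection{Discussion}

The results separate two uses of a subgoal. Refining subgoals turns a distant goal into a nearby one. Keeping a subgoal makes successive decisions agree. Refinement alone suffices across any range of tree-like scales, while each loop scale calls for commitment. Theorem~\ref{thm:trap} also shows that minimizing the detour loss cannot replace commitment, since a trapped agent may already have zero loss.

The schedule can be obtained from an inexact critic. Suppose that $d\le\hat d\le(1+\eps)d$ with $\eps\le1/3200$, and define $\hat\delta$ by \eqref{eq:delta} with $\hat d$ in place of $d$. Then
\[
\delta(r)-4\eps r\le\hat\delta(2r)\le\delta(2r)+4\eps r .
\]
Mark a power of two $r$ if $\hat\delta(2r)\ge r/400$. Every loop scale is marked. By Lemma~\ref{lem:local}, every marked $r>3200$ is within a constant factor of a loop scale. Using the marked scales in the proof of Theorem~\ref{thm:depth} therefore gives a reliable schedule with $O(N+1)$ levels.

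The analysis has several limits. It concerns worst-case errors at execution time, and does not say which errors training will produce. The general constant $F$ is very large, although Theorem~\ref{thm:grid} shows that on the grid a ratio of order $1/\eps$ already causes failure. Outside the grid, the lower bound assumes one timescale per level. Finally, reversibility cannot simply be omitted. On an $n\times n$ torus with only northward and eastward moves, every detour is a multiple of $n$. Every admissible subgoal is then exact, and one level suffices despite the flat geometry.

\section{Related Work}

\subsection{Hierarchical reinforcement learning}

Options \cite{sutton1999} and MAXQ \cite{dietterich2000} introduced the call-and-return execution used here. Goal-conditioned hierarchies such as HIRO \cite{nachum2018} and HAC \cite{levy2019} take the depth and timescales as design parameters. With exact values, suitably interrupting an option cannot hurt \cite{sutton1999}. Theorem~\ref{thm:trap} shows that with inexact predictions, discarding coarse subgoals can be fatal. The idea that value errors scale with distance, and that a hierarchy helps for this reason, appears in the analysis of HIQL on a line \cite{park2023}.

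\subsection{Recursive subgoals and temporal abstraction}

Our starting point is RLA \cite{yu2025}, from which we take the detour loss and the recursion from the current state. Sub-goal trees \cite{jurgenson2020} and midpoint trees \cite{kasaura2024} expand both halves of each task, and so retain the waypoints at every scale. Kasaura \cite{kasaura2024} proves correctness for exact midpoint optimization under continuity assumptions. He et al.\ \cite{he2026} show that the reach of a recursive planner grows geometrically with its depth, given sufficient progress at each level. The first bound in Theorem~\ref{thm:safe} is of this kind. Dutenhefner et al.\ \cite{dutenhefner2026} show that the best stride for discounted value learning grows with the distance to the goal. We know of no earlier result that gives matching upper and lower bounds on the depth of a hierarchy for each environment.

\subsection{Value geometry and hyperbolic spaces}

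Klein et al.\ \cite{klein2026} use Gromov's constant to measure how tree-like goal-conditioned environments and embeddings are. Hyperbolicity has classical characterizations by the stability of quasi-geodesics \cite{bonk1996}, by thin bigons in graphs \cite{papasoglu1995}, and by triangles that are thin relative to their size \cite{gromov1987, frigerio2009}. Lemmas~\ref{lem:mu} and~\ref{lem:local} are quantitative forms of standard facts from this theory. Those characterizations give efficient paths that lie far apart, whereas Theorem~\ref{thm:trap} needs opposite recommendations at one location. Lemmas~\ref{lem:move}--\ref{lem:both} supply that step. Their strategy of repeatedly increasing the slope of a Lipschitz function is in the spirit of Preiss's differentiability argument \cite{preiss1990}.

\subsection{Memory in feedback control}

The ring example has a known counterpart in control theory. Feedback that must choose a side of an obstacle is sensitive to small measurement errors, and sampling or hysteresis can restore robustness \cite{sontag1999, sanfelice2006}. Our results show that recursive anticipation has this difficulty even without obstacles, and they count the levels of commitment needed to remove it.

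\section{Conclusion}

In a reversible environment, the depth that an imperfect anticipating agent needs is the number of its loop scales, plus one, up to factors that depend only on the model's accuracy. The same scales determine where the levels belong. RLA's single committed subgoal suffices at all horizons exactly in hyperbolic environments, while an open grid requires logarithmically many even under adaptive control.

Three questions remain open: the best dependence of $F$ on $\eps$, the depth needed in a general environment when timescales may depend on the state, and the invariant that replaces loop scales under irreversible or stochastic dynamics.

\begin{thebibliography}{99}

\bibitem{bonk1996}
Mario Bonk.
\newblock Quasi-geodesic segments and Gromov hyperbolic spaces.
\newblock \emph{Geometriae Dedicata}, 62:281--298, 1996.

\bibitem{bridson1999}
Martin R. Bridson and Andr\'e Haefliger.
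\newblock \emph{Metric Spaces of Non-Positive Curvature}.
\newblock Springer, 1999.

\bibitem{coulon2014}
R\'emi Coulon.
\newblock On the geometry of Burnside quotients of torsion free hyperbolic groups.
\newblock \emph{International Journal of Algebra and Computation}, 24(3):251--345, 2014.

\bibitem{dietterich2000}
Thomas G. Dietterich.
\newblock Hierarchical reinforcement learning with the MAXQ value function decomposition.
\newblock \emph{Journal of Artificial Intelligence Research}, 13:227--303, 2000.

\bibitem{dutenhefner2026}
Pedro Robles Dutenhefner, Dikshant Shehmar, Wagner Meira Jr., and Marlos C. Machado.
\newblock Learning multiple timescales for goal-conditioned reinforcement learning.
\newblock arXiv:2610.00849, 2026.

\bibitem{frigerio2009}
Roberto Frigerio and Alessandro Sisto.
\newblock Characterizing hyperbolic spaces and real trees.
\newblock \emph{Geometriae Dedicata}, 142:139--149, 2009.

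\bibitem{gromov1987}
Mikhael Gromov.
\newblock Hyperbolic groups.
\newblock In \emph{Essays in Group Theory}, pages 75--263. Springer, 1987.

\bibitem{he2026}
Zhewen He, Junyi Hu, Jiazhao Liang, Haomian Huang, Zhenhua Li, Shuaihang Yuan, and Yi Fang.
\newblock Recursive self-models for efficient and long-horizon JEPA planning.
\newblock arXiv:2611.39342, 2026.

\bibitem{jurgenson2020}
Tom Jurgenson, Or Avner, Edward Groshev, and Aviv Tamar.
\newblock Sub-goal trees: A framework for goal-based reinforcement learning.
\newblock In \emph{International Conference on Machine Learning}, 2020.

\bibitem{kasaura2024}
Kazumi Kasaura.
\newblock Generation of geodesics with actor-critic reinforcement learning to predict midpoints.
\newblock arXiv:2407.01991, 2024.

\bibitem{klein2026}
Timo Klein, Thomas Lang, Andrii Shkabrii, Lukas Miklautz, Claudia Plant, Yllka Velaj, and Sebastian Tschiatschek.
\newblock Outperforming 1000 Euclidean layers with hyperbolic goal-conditioned RL.
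\newblock arXiv:2610.20009, 2026.

\bibitem{levy2019}
Andrew Levy, George Konidaris, Robert Platt, and Kate Saenko.
\newblock Learning multi-level hierarchies with hindsight.
\newblock In \emph{International Conference on Learning Representations}, 2019.

\bibitem{nachum2018}
Ofir Nachum, Shixiang Gu, Honglak Lee, and Sergey Levine.
\newblock Data-efficient hierarchical reinforcement learning.
\newblock In \emph{Advances in Neural Information Processing Systems}, volume 31, 2018.

\bibitem{papasoglu1995}
Panos Papasoglu.
\newblock Strongly geodesically automatic groups are hyperbolic.
\newblock \emph{Inventiones Mathematicae}, 121:323--334, 1995.

\bibitem{park2023}
Seohong Park, Dibya Ghosh, Benjamin Eysenbach, and Sergey Levine.
\newblock HIQL: Offline goal-conditioned RL with latent states as actions.
\newblock In \emph{Advances in Neural Information Processing Systems}, volume 36, 2023.

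\bibitem{preiss1990}
David Preiss.
\newblock Differentiability of Lipschitz functions on Banach spaces.
\newblock \emph{Journal of Functional Analysis}, 91:312--345, 1990.

\bibitem{sanfelice2006}
Ricardo G. Sanfelice, Michael J. Messina, S. Emre Tuna, and Andrew R. Teel.
\newblock Robust hybrid controllers for continuous-time systems with applications to obstacle avoidance and regulation to disconnected set of points.
\newblock In \emph{American Control Conference}, 2006.

\bibitem{sontag1999}
Eduardo D. Sontag.
\newblock Clocks and insensitivity to small measurement errors.
\newblock \emph{ESAIM: Control, Optimisation and Calculus of Variations}, 4:537--557, 1999.

\bibitem{sutton1999}
Richard S. Sutton, Doina Precup, and Satinder Singh.
\newblock Between MDPs and semi-MDPs: A framework for temporal abstraction in reinforcement learning.
\newblock \emph{Artificial Intelligence}, 112:181--211, 1999.

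\bibitem{yu2025}
Yang Yu.
\newblock Reinforcement learning with anticipation: A hierarchical approach for long-horizon tasks.
\newblock arXiv preprint, September 2025.

\end{thebibliography}

\end{document}
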